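# A short proof of the near-optimality of max-affine estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Balázs, György and Szepesvári that least squares over maxima of $\lceil n^{d/(d+4)}\rceil$ affine functions estimates a bounded, Lipschitz convex function with risk $O(n^{-4/(d+4)}(\ln n+d^2))$. The design distribution is arbitrary, the noise is subgaussian, and the minimization may be approximate. A single random perturbation argument replaces the covering numbers, the chaining and Bernstein's inequality. The proof also shows that the logarithm needs to multiply only the noise variance.

## 1 INTRODUCTION

We revisit the estimation of a bounded, Lipschitz convex function of $d$ variables from $n$ noisy observations. The minimax rate for this problem is $n^{-4/(d+4)}$, and the least squares estimator (LSE) over all such functions misses it in high dimensions (Kur et al., 2024; Wang, 2026). Balázs, György and Szepesvári (2015), henceforth BGS, showed that limiting the number of hyperplanes to $\lceil n^{d/(d+4)}\rceil$ gives the risk bound
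$$O\big(n^{-4/(d+4)}(\ln n+d^2)\big). \tag{1}$$
This is their main result (Theorem 4.2 there), and it is the result we prove.

BGS deduce (1) from a general regression bound, which rests on six lemmas about chaining and exponential moments, together with covering and approximation results for max-affine functions. Later analyses of such estimators also go through general theory, either excess risk bounds (Balázs, 2016) or pseudo-dimension and model selection (Han and Wellner, 2016). The shortest earlier route we know is a pruned version of the BGS proof. Their entropy integral is taken over an interval of length zero, so the chaining can be dropped (see also Balázs et al., 2016, Theorem 1). What remains is a net of the function class, a maximal inequality over it, a Bernstein-type moment calculation, and an approximation lemma proved with a second net.

Both versions leave a gap in the dependence on $d$. The coefficient of $\ln n$ involves the squared sup-norm bound of the estimates. BGS insert the bound $B$ of the regression function there, although their estimates may fall below $-B$ by an amount proportional to $d$. With the actual bound of the class, their argument gives $d^2\ln n$ in place of $\ln n+d^2$.

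Our proof gives (1) as stated, and rests on two observations. First, if the fitted parameter is moved a fraction $\epsilon$ of the way toward a uniformly random one, its density is at most $\epsilon^{-p}$, where $p$ is the number of parameters. Hence it can be treated as independent of the data at a cost of $p\ln(1/\epsilon)$. After that, the only exponential moments needed are the noise assumption itself and that of an indicator (Section 3). Second, the approximation bound follows from applying $4v^\top w\le\|v+w\|^2$ on a grid (Section 4.1). Using that bound for the estimate, as well as for the regression function, separates $d^2$ from $\ln n$ (Section 4.2).

The individual devices have precedents. The shrunken copy of the parameter set comes from the analysis of universal portfolios by Blum and Kalai (1999). The change of measure is PAC-Bayesian (Catoni, 2007), and Grünwald and Mehta (2020) also randomize an empirical risk minimizer purely for the analysis. We use the offset process of Liang et al. (2015), and we integrate over level sets as in Mendelson (2020). The approximation lemma streamlines Lemma 4.1 of BGS, whose idea of adding a slope to its base point goes back to Dudley (1974) and Bronshteyn and Ivanov (1975). Our contribution is to combine these devices into a short proof of (1). No result from these works is assumed.

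## 2 REGRESSION PROBLEMS

Let $\mu$ be a distribution on $\mathbb X\times\mathbb R$, where $\mathbb X\subseteq\mathbb R^d$, and let the data $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ consist of independent copies of $(X,Y)\sim\mu$. Write $f_*(X)\doteq\mathbb E[Y|X]$ for the regression function, and $\xi\doteq Y-f_*(X)$, $\xi_i\doteq Y_i-f_*(X_i)$ for the noise. Throughout, the noise is $\sigma$-subgaussian for some $\sigma\ge0$:
$$\sup_{s\in\mathbb R}\ \mathbb E\big[e^{s\xi-s^2\sigma^2/2}\,\big|\,X\big]\le1\quad\text{a.s.} \tag{2}$$
In particular, $s$ may be a function of $X$, and $\mathbb E|\xi|\le(\mathbb E\xi^2)^{1/2}\le\sigma$.

Let $P$ be the distribution of $X$ and $P_n$ the empirical distribution of $X_1,\dots,X_n$. Their $L_2$-norms are $\|\cdot\|_\mu$ and $\|\cdot\|_n$, and $\|\cdot\|_\infty$ is the supremum norm. The empirical excess risk of $f=f_*+u$ is
$$\mathcal E_n(f)\doteq\frac1n\sum_{i=1}^n\big(|f(X_i)-Y_i|^2-\xi_i^2\big)=\frac1n\sum_{i=1}^n\big(u(X_i)^2-2\xi_iu(X_i)\big).$$
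For a constant $\alpha\ge0$, an estimate $f_n\in\mathcal F$ is an $\alpha$-LSE($\mathcal F$) if $\mathcal E_n(f_n)\le\inf_{f\in\mathcal F}\mathcal E_n(f)+\alpha$.[^1] Comparing it with any fixed $h\in\mathcal F$ gives
$$\mathbb E\,\mathcal E_n(f_n)\le\|h-f_*\|_\mu^2+\alpha. \tag{3}$$

[^1]: As in BGS, measurability is assumed. In particular, the parameters of an estimate are measurable functions of the data. Every further data-dependent choice below is from a finite list, where we may take the first admissible entry.

## 3 REGRESSION ERROR BOUNDS

Call $\mathcal G=\{g_\theta:\theta\in\Theta\}$ a *$(p,R)$-class* if $\Theta=\{\theta:\|\theta\|\le R/2\}$ is a ball in a normed space of dimension at most $p$, and
$$g_0=0,\qquad\|g_\theta-g_{\theta'}\|_\infty\le\|\theta-\theta'\|.$$
In this section $\mathcal G$ is such a class and $\|f_*\|_\infty\le R/2$. Thus $\|g-f_*\|_\infty\le R$ for all $g\in\mathcal G$.

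**Lemma 3.1.** *Let $W(g)$ be a function of $g\in\mathcal G$ and the data, with $\mathbb E\,e^{W(g)}\le1$ for each fixed $g$. For every data-dependent $\hat g\in\mathcal G$ and every $\epsilon\in(0,1]$, there is a random $\tilde g\in\mathcal G$ such that*
$$\|\tilde g-\hat g\|_\infty\le\epsilon R\qquad\text{and}\qquad\mathbb E\,W(\tilde g)\le p\ln(1/\epsilon).$$

*Proof.* Write $\hat g=g_{\hat\theta}$, draw $U$ uniformly from $\Theta$ independently of the data, and set $\tilde\theta\doteq(1-\epsilon)\hat\theta+\epsilon U$ and $\tilde g\doteq g_{\tilde\theta}$. Then $\|\tilde\theta-\hat\theta\|\le\epsilon R$. Given the data, $\tilde\theta$ is uniform on a subset of $\Theta$ of relative volume at least $\epsilon^p$. Therefore
$$\mathbb E\,e^{W(\tilde g)}\le\epsilon^{-p}\,\mathbb E\,e^{W(g_U)}\le\epsilon^{-p},$$
and Jensen's inequality gives the claim. □

Following a standard plan (e.g., Györfi et al., 2002, Chapter 11), we bound the error on the sample and then transfer it to the population. Each step is one application of Lemma 3.1.

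**Lemma 3.2.** *If $f_n$ is an $\alpha$-LSE($\mathcal F$) with $\mathcal F\subseteq\mathcal G$, then for all $h\in\mathcal F$ and $\epsilon\in(0,1]$,*
$$\mathbb E\|f_n-f_*\|_n^2\le2\|h-f_*\|_\mu^2+2\alpha+\frac{8\sigma^2p\ln(1/\epsilon)}n+(4\sigma+2R)R\epsilon. \tag{A}$$
*If $f_n$ is any estimate with $\|f_n\|_\infty\le R/2$, and $\|f_n-\hat g\|_\infty\le\eta$ for a data-dependent $\hat g\in\mathcal G$ and a constant $\eta\in(0,R]$, then*
$$\frac1{25}\,\mathbb E\|f_n-f_*\|_\mu^2\le2\,\mathbb E\|f_n-f_*\|_n^2+\eta^2+\frac{R^2p}n. \tag{B}$$

*Proof.* (A) We may assume $\sigma>0$, since the case $\sigma=0$ follows by letting $\sigma\downarrow0$. For $g=f_*+u\in\mathcal G$, put
$$V(g)\doteq\|u\|_n^2-2\mathcal E_n(g)=\frac1n\sum_{i=1}^n\big(4\xi_iu(X_i)-u(X_i)^2\big).$$
With $s_i=u(X_i)/(2\sigma^2)$, we have
$$W(g)\doteq\frac{nV(g)}{8\sigma^2}=\sum_{i=1}^n\big(s_i\xi_i-s_i^2\sigma^2/2\big),$$
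so $\mathbb E\,e^{W(g)}\le1$ by (2) and independence. Take $\tilde g$ from Lemma 3.1 with $\hat g=f_n$. Since $V(f_n)-V(\tilde g)\le\epsilon R\big(\frac4n\sum_i|\xi_i|+2R\big)$,
$$\mathbb E\,V(f_n)\le\frac{8\sigma^2p\ln(1/\epsilon)}n+(4\sigma+2R)R\epsilon.$$
Adding twice (3) proves (A).

(B) Fix $t\in[\eta,R]$, and put
$$A_g\doteq\{x:|g(x)-f_*(x)|>3t\},\qquad W(g)\doteq n\big(P(A_g)/2-P_n(A_g)\big).$$
For fixed $g$ we have $\mathbb E\,e^{W(g)}\le1$, because
$$\mathbb E\,e^{-nP_n(A_g)}=\big(1-(1-e^{-1})P(A_g)\big)^n\le e^{-nP(A_g)/2}.$$
Take $\tilde g$ from Lemma 3.1 with $\epsilon=t/R$, and write $u\doteq f_n-f_*$. Since $\|\tilde g-f_n\|_\infty\le t+\eta\le2t$, we have $\{|u|>5t\}\subseteq A_{\tilde g}\subseteq\{|u|>t\}$. Hence
$$\mathbb E\,P(|u|>5t)\le2\,\mathbb E\,P_n(|u|>t)+\frac{2p}n\ln\frac Rt.$$
The left side is at most $1$ for $t<\eta$ and vanishes for $t>R$. Multiply by $2t$ and integrate over $t>0$. The identities $\int_0^\infty2t\,\mathbb 1\{|y|>t\}\,dt=y^2$ and $\int_0^R2t\ln(R/t)\,dt=R^2/2$ then give (B). □

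## 4 CONVEX REGRESSION

Now let $\mathbb X$ be convex, with diameter $\Delta\doteq\sup_{x,z\in\mathbb X}\|x-z\|_\infty\in(0,\infty)$. Fix $B,L>0$ and set
$$L_d\doteq dL\Delta,\qquad B_d\doteq B+L_d,\qquad R\doteq2B+4L_d.$$
Let $\mathcal C$ consist of the convex functions $f:\mathbb X\to[-B,B]$ that have a subgradient in $[-L,L]^d$ at every point.[^2] The estimates are taken from the max-affine class of BGS,
$$\mathcal M^K\doteq\Big\{h:\mathbb X\to[-B_d,B]\ \Big|\ h(x)=\max_{j=1,\dots,K}\big(s_j^\top x+b_j\big),\ \|s_j\|_\infty\le L,\ b_j\in\mathbb R\Big\}.$$
Pieces may repeat, so $\mathcal M^K$ increases with $K$.

[^2]: BGS bound all subgradients, so their class is contained in $\mathcal C$.

To apply Section 3, let $\mathcal G_k$ be the set of maxima of $k$ affine functions on $\mathbb X$, each bounded by $R/2$ in absolute value. This is a $(k(d+1),R)$-class: the parameter is the tuple $(a_1,\dots,a_k)$ of affine functions on $\mathbb X$, with norm $\max_j\|a_j\|_\infty$.

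An affine function with slope in $[-L,L]^d$ varies by at most $L_d$ over $\mathbb X$. Call a piece of $h\in\mathcal M^K$ *active* if it equals $h$ somewhere on $\mathbb X$. Every active piece is then bounded by $B_d+L_d=R/2$ in absolute value. Thus any maximum of at most $k$ active pieces belongs to $\mathcal G_k$. In particular, $\mathcal M^K\subseteq\mathcal G_K$.

### 4.1 Approximation by few hyperplanes

**Lemma 4.1.** *Let $f:\mathbb X\to\mathbb R$. Suppose that for each $z\in\mathbb X$ we are given an affine function $a_z\le f$ with $a_z(z)=f(z)$ and slope $s_z\in[-L,L]^d$. Then for every integer $m\ge1$, there is a nonempty set $Z\subseteq\mathbb X$ of at most $m^d$ points such that*
$$0\le f-\max_{z\in Z}a_z\le2L_d/m^2\quad\text{on }\mathbb X.$$

*Proof.* The points $\nu(x)\doteq x/\Delta+s_x/(2L)$, $x\in\mathbb X$, lie in a cube of side $2$. Divide it into $m^d$ cubes of side $2/m$. For each small cube that meets $\nu(\mathbb X)$, put into $Z$ one point $z$ with $\nu(z)$ in that cube.

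Given $x$, choose $z\in Z$ with $\|\nu(x)-\nu(z)\|_\infty\le2/m$. Using $a_x(z)\le a_z(z)$, and then $4v^\top w\le\|v+w\|_2^2$ with $v=(s_x-s_z)/(2L)$ and $w=(x-z)/\Delta$, we get
$$f(x)-a_z(x)=a_x(x)-a_z(x)\le(s_x-s_z)^\top(x-z)\le\frac{L\Delta}2\|\nu(x)-\nu(z)\|_2^2\le\frac{2L_d}{m^2}.\qquad\square$$

### 4.2 Near-optimal max-affine estimators

**Theorem 4.1.** *Let $n,d\ge1$, let $f_*\in\mathcal C$, and assume (2). If $f_n$ is an $\alpha$-LSE($\mathcal M^K$) with $K=\lceil n^{d/(d+4)}\rceil$, then*
$$\mathbb E\|f_n-f_*\|_\mu^2\le10^4\big(\sigma^2\ln n+(2B+4dL\Delta)^2\big)\,n^{-4/(d+4)}+100\alpha.$$
*In particular, if $\alpha=O(n^{-4/(d+4)})$, the risk is $O\big(n^{-4/(d+4)}(\ln n+d^2)\big)$, with a constant that depends only on $B,L,\Delta,\sigma$ and the constant in the bound on $\alpha$.*

*Proof.* Put $r\doteq n^{1/(d+4)}$ and $\rho\doteq r^{-4}$, so that $r^d=n\rho\le K\le2n\rho$. If $r<2$, the error is at most $R^2\le16R^2\rho$ and we are done. Otherwise let $m\doteq\lfloor r/2\rfloor\ge r/4$ and $\eta\doteq R/(2m^2)$. Then
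$$2L_d/m^2\le\eta\le R,\qquad\eta^2\le64R^2\rho,\qquad(d+1)m^d\le(2m)^d\le n\rho. \tag{4}$$

First apply Lemma 4.1 to $f_*$. It gives a maximum $h$ of at most $m^d\le K$ tangent planes with $\|h-f_*\|_\infty\le\eta$. Each of these planes takes values in $[-B-L_d,B]$, so $h\in\mathcal M^K$. Use (A) with $\mathcal G=\mathcal G_K$ and $\epsilon=\rho$, noting that
$$\frac{K(d+1)\ln(1/\rho)}n\le2\rho\,\frac{4(d+1)}{d+4}\ln n\le8\rho\ln n. \tag{5}$$
Since $4\sigma R\le\sigma^2+4R^2$ and $\ln n\ge1$, we obtain
$$\mathbb E\|f_n-f_*\|_n^2\le\big(65\sigma^2\ln n+134R^2\big)\rho+2\alpha.$$

Next apply Lemma 4.1 to $f_n$, taking for $a_z$ a piece that attains the maximum at $z$. It shows that $f_n$ is uniformly within $\eta$ of a maximum $\hat g$ of at most $m^d$ of its own active pieces. So (B) applies with the smaller class $\mathcal G=\mathcal G_{m^d}$, for which $p/n\le\rho$ by (4). This gives
$$\mathbb E\|f_n-f_*\|_\mu^2\le50\,\mathbb E\|f_n-f_*\|_n^2+25\cdot65R^2\rho\le\big(3250\,\sigma^2\ln n+8325R^2\big)\rho+100\alpha.\qquad\square$$

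On the way to (1), BGS display, for $\alpha\le\rho$, the explicit bound
$$96\big(S^2\ln n+2SR+122L_d^2+1\big)\rho. \tag{6}$$
They write it with $S=\max\{B,\sigma\}$, while their general theorem applies to $\mathcal M^K$ with $S=\max\{B_d,\sigma\}$. Since $R^2\le4BR+32L_d^2$, Theorem 4.1 implies the stronger first version up to an absolute factor. Our absolute constants are larger than theirs, as we chose them for brevity. Appendix A shows that Lemmas 3.1 and 4.1 also give the second version with no loss in the constants.

## 5 CONCLUSIONS

The risk bound for max-affine least squares follows from two elementary facts, each used twice: a perturbed parameter has a bounded density, and points in the same cell of a grid have nearly interchangeable tangent planes. The general entropy-integral bound of BGS is not needed for this purpose, and we have not reproved it or their minimax lower bound. In our argument the logarithm arises only from the noise term in (A), so any attempt to remove it can concentrate on that inequality.

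## A Appendix

### A.1 Numerical constants

The following result is not used for Theorem 4.1. It treats the noise and the design in a single application of Lemma 3.1.

**Lemma A.1.** *Under the assumptions of Theorem 4.1, with $S\doteq\max\{B_d,\sigma\}$ and $\rho\doteq n^{-4/(d+4)}$,*
$$\mathbb E\|f_n-f_*\|_\mu^2\le\big(96S^2\ln n+22SR+192L_d^2\big)\rho+3\alpha.$$
*For $\alpha\le\rho$, this is smaller than (6) with the same $S$.*

*Proof.* For $g=f_*+u\in\mathcal G_K$ we have $|u|\le R/2+B\le2S$. By (2) and the inequality $e^{-v}\le1/(1+v)\le1-2v/3$ on $[0,1/2]$,
$$\mathbb E\exp\Big(\frac{2\xi u(X)-u(X)^2}{4S^2}\Big)\le\mathbb E\exp\Big(-\frac{u(X)^2}{8S^2}\Big)\le\exp\Big(-\frac{\|u\|_\mu^2}{12S^2}\Big).$$
So Lemma 3.1 applies to $W=nV/(12S^2)$, where $V(g)\doteq\|u\|_\mu^2-3\mathcal E_n(g)$. On $\mathcal G_K$, the function $V$ is Lipschitz in the supremum norm with constant $16S+\frac6n\sum_i|\xi_i|$, whose mean is at most $22S$. Taking $\epsilon=\rho$ and using (5), which holds for all $n\ge1$, gives
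$$\mathbb E\,V(f_n)\le(96S^2\ln n+22SR)\rho.$$
Lemma 4.1 with $m=\lfloor n^{1/(d+4)}\rfloor\ge n^{1/(d+4)}/2$ provides $h\in\mathcal M^K$ with $\|h-f_*\|_\infty^2\le64L_d^2\rho$. Adding three times (3) completes the proof. □
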